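# Universal Convergence of Dual Gibbs Sampling Beyond Gaussian Models: Villain, XY, and Ising Ferromagnets on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khodabandeh and Molkaraie showed that the Gibbs sampler on the dual of a thin-membrane Gaussian model converges at a rate that does not depend on the graph. We prove that this universality extends to models with angular variables, whose duals are distributions on integer flows. For the Villain model with edge variance $\sigma^2$ and vertex variance $s^2$, the spectral gap per sweep is at least $(e^{\sigma^2/2}-1)/(e^{\sigma^2/2+s^2}-1)$ on every graph. The bound needs only log-concavity estimates on the dual factors, and it is exact in the Gaussian limit. We also bound the mixing time from an arbitrary initial state. As a consequence, the ferromagnetic XY model in a nonzero field can be sampled in near-linear time on every graph at every fixed temperature. Finally, we establish a universal rate for the dual of the Ising ferromagnet.

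## I. Introduction

This paper concerns Gibbs sampling for ferromagnetic models on a finite connected graph $G=(\mathcal V,\mathcal E)$ with $n$ vertices and $m\ge1$ edges. The degrees are arbitrary. Parallel edges are allowed, but loops are not.

The dual normal factor graph [2] was proposed as a setting for low-temperature Monte Carlo simulation in [3]. For the thin-membrane Gaussian model, Khodabandeh and Molkaraie [1] proved that the dual sampler has spectral gap $\sigma^2/(\sigma^2+2s^2)$ per sweep on every graph with a cycle. The primal gap, in contrast, tends to zero on regular graphs of growing degree. Their proof uses an eigenvalue formula specific to Gaussian targets. We ask whether the same universality holds for non-convex models such as the Villain and XY ferromagnets, and we obtain three results.

- For a class of integer flow models that contains the dual Villain model, the gap on every graph is at least
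$$
\gamma_*(\sigma,s)=\frac{e^{\sigma^2/2}-1}{e^{(\sigma^2+2s^2)/2}-1}. \tag{1}
$$
This bound is asymptotically exact for small variances, and it has the correct order as $s\to\infty$ (Propositions 2 and 3).
- After a negligible change to the tails of the factors, the dual sampler mixes from any state in polylogarithmically many sweeps for the XY model in a field, and in $m^{o(1)}$ sweeps for the Villain model. For bounded couplings and fields at least $h$, this gives XY spin samples in time $\tilde O(m/h^2)$. In zero field the time is $\tilde O(mn^2)$ (Propositions 4 and 5).
- For the Ising ferromagnet, the dual gap is bounded below by a function of the field alone (Proposition 6).

The closest result on the XY model is due to Miao [4]. In zero field, he gives an almost-linear sampler up to a tree threshold, which requires couplings of the order of the inverse maximum degree. At other temperatures he obtains polynomial time by a reduction to the permanent. We know of no earlier near-linear sampler that covers all temperatures and degrees in a weak field.

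For strongly log-concave targets on $\mathbb R^m$, sharp bounds for the Gibbs sampler are given in [5], but they do not cover integer variables. Degree-free relaxation and near-linear mixing for matchings and related binary models on simple graphs were proved in [6], [7]. Those models constrain unsigned degrees, whereas our flows are signed and unbounded. Polynomial-time algorithms for related problems with hard constraints appear in [8]–[10].

Our proofs build on three earlier ideas. The first is the discrete Bochner identity for zero-range dynamics [11]. The second is the use of a quadratic form with at most one positive direction, which was suggested by [8]. The third is to obtain mixing from a super-Poincaré inequality, proved by an induction on discrete derivatives, as in [7]. The new step is to attach zero-range rates to the edge variables of the dual graph. This gives all interactions between distinct edges a favorable sign, whatever the degrees.

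Vectors and matrices are bold, and $\mathbf 1_v$ and $\mathbf 1_e$ are unit vectors. The notation $\tilde O$ hides polylogarithmic factors. Running times count real arithmetic operations, evaluations of elementary and Bessel functions, and draws of standard scalar random variables.

Sections II and III describe the models and their duals. Section IV bounds the convergence rate and the mixing time, and Section V derives the sampling algorithms. Section VI treats the Ising model, and Section VII lists open questions.

## II. The Model

Orient the edges arbitrarily. The incidence matrix $\mathbf B$ has column $\mathbf 1_u-\mathbf 1_v$ for the edge $e=(u,v)$. We consider angles $\boldsymbol\theta\in(\mathbb R/2\pi\mathbb Z)^{\mathcal V}$ with density
$$
p(\boldsymbol\theta)=\frac1Z\prod_{v\in\mathcal V}\phi_v(\theta_v)\prod_{e=(u,v)\in\mathcal E}\psi_e(\theta_u-\theta_v) \tag{2}
$$
with respect to the uniform probability measure. The local factors are positive and even, with Fourier series
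$$
\phi_v(\theta)=\sum_{j\in\mathbb Z}a_v(j)e^{\mathrm ij\theta},\qquad 
\psi_e(\theta)=\sum_{j\in\mathbb Z}w_e(j)e^{\mathrm ij\theta}.
$$

**Example 1 (Villain model [12]).** Wrapping the Gaussian factors of the thin-membrane model around the circle gives, up to scale,
$$
a_v(j)=e^{-s^2j^2/2},\qquad w_e(j)=e^{-\sigma^2j^2/2}.
$$
Small $\sigma$ means low temperature, and large $s$ means a weak field.

**Example 2 (XY model).** Here $\phi_v(\theta)=e^{h_v\cos\theta}$ and $\psi_e(\theta)=e^{\beta_e\cos\theta}$. The coefficients are the modified Bessel functions $a_v(j)=I_j(h_v)$ and $w_e(j)=I_j(\beta_e)$.

## III. The Dual Model

The dual variable is a flow $\mathbf y\in\mathbb Z^{\mathcal E}$ with divergence $\mathbf x=\mathbf B\mathbf y$. Its distribution is
$$
g(\mathbf y)=\frac1Z\,W(\mathbf y)A(\mathbf x),\qquad W(\mathbf y)=\prod_e w_e(y_e),\quad A(\mathbf x)=\prod_v a_v(x_v). \tag{3}
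$$
Expanding the factors in (2) and integrating shows that (2) and (3) have the same $Z$. The same calculation gives
$$
\mathbb E_p\big[e^{\mathrm i\mathbf c^\intercal\boldsymbol\theta}\big]=\mathbb E_g\big[A(\mathbf x+\mathbf c)/A(\mathbf x)\big],\qquad \mathbf c\in\mathbb Z^{\mathcal V}. \tag{4}
$$

We study (3) for more general factors, which need not be even or come from a primal density. Each $a_v$ is positive on $\mathbb Z$. Each $w_e$ is positive on an integer interval $\Lambda_e$ with at least two points and vanishes elsewhere. We assume $Z<\infty$. Our hypotheses are that, for all $e$, $v$, and $j$,
$$
w_e(j-1)\,w_e(j+1)\le e^{-\sigma^2}w_e(j)^2, \tag{5}
$$
$$
a_v(j-1)\,a_v(j+1)\le a_v(j)^2, \tag{6}
$$
$$
a_v(j-1)\,a_v(j+1)\ge e^{-s^2}a_v(j)^2, \tag{7}
$$
where $\sigma>0$. The Villain model satisfies all three, with equality in (5) and (7).

## IV. Gibbs Sampling in the Dual Domain

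One update picks a uniformly random edge $e$ and redraws $y_e$ from its conditional distribution. A sweep consists of $m$ updates. If $P_e$ denotes conditional expectation given all coordinates except $y_e$, one update has kernel $P=m^{-1}\sum_eP_e$.

Norms and variances are taken with respect to $g$. Define
$$
\mathcal D(f)=\sum_e\|f-P_ef\|_2^2,\qquad \gamma=\inf_f\frac{\mathcal D(f)}{\operatorname{Var}(f)},
$$
where $f$ ranges over the nonconstant functions in $L^2(g)$. Since $0\preceq P\preceq I$, the $L^2$ convergence rate per sweep is $r_{\rm d}=(1-\gamma/m)^m\le e^{-\gamma}$.

### A. An Auxiliary Chain

In this subsection all $\Lambda_e$ are finite, and $Z$ is absorbed into $A$. Connectivity of $G$ is not used.

For an edge $e=(u,v)$, fix the other coordinates. Write $w_j$, $\mathbf x^j$, $g_j$, and $F_j$ for the values at $y_e=j$ of $w_e$, $\mathbf x$, $g$, and a function $F$. Let $W'$ be the product of the other edge factors, and let $\sum'$ denote summation over the other coordinates. The construction rests on the identity
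$$
\mathbf x^j+\mathbf 1_u=\mathbf x^{j+1}+\mathbf 1_v. \tag{8}
$$

Let $H(t,t')=tt'/(t+t')$. When $j$ and $j+1$ both lie in $\Lambda_e$, put
$$
\omega_j=\omega_e(j)=H(w_j,w_{j+1}),\qquad c_j=W'\omega_jA(\mathbf x^j+\mathbf 1_u),\qquad J_j=\omega_j(F_{j+1}-F_j).
$$
Terms containing any other $J_j$ are omitted below.

Consider the reversible continuous-time chain that moves $y_e$ from $j$ to $j+1$ at rate $c_j/g_j$, and back at rate $c_j/g_{j+1}$. Put $q_v=a_v(x_v+1)/a_v(x_v)$. By (8), the generator is $\mathcal L=\sum_e\mathcal L_e$, where
$$
(\mathcal L_eF)_j=\frac{q_uJ_j-q_vJ_{j-1}}{w_j}. \tag{9}
$$
Thus a move raises exactly one coordinate of $\mathbf x$, and its rate involves the ratio $q$ only at that vertex. The chain is irreducible, and its Dirichlet form is
$$
\mathcal Q(F)=\langle F,-\mathcal LF\rangle=\sum_e{\sum}'\sum_jc_j(F_{j+1}-F_j)^2.
$$

With $N_j=A(\mathbf x^j+\mathbf 1_u+\mathbf 1_v)$, define
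$$
U_e={\sum}'W'\sum_jJ_j^2\Big(\frac{N_{j+1}}{w_j}+\frac{N_j}{w_{j+1}}\Big),\qquad 
T_e=U_e-2{\sum}'W'\sum_j\frac{N_jJ_jJ_{j-1}}{w_j}.
$$
Let $\nabla_eF(\mathbf y)=F(\mathbf y+\mathbf 1_e)-F(\mathbf y)$. For distinct edges $e=(u,v)$ and $e'=(u',v')$, define
$$
T_{ee'}=\sum_{\mathbf y}W''\,\omega_e(y_e)\,\omega_{e'}(y_{e'})\,A(\mathbf x+\mathbf 1_u+\mathbf 1_{u'})\,\big(\nabla_e\nabla_{e'}F(\mathbf y)\big)^2\ge0. \tag{10}
$$
Here $W''$ omits the factors of $e$ and $e'$, and both $\mathbf y$ and $\mathbf y+\mathbf 1_e+\mathbf 1_{e'}$ lie in the support.

**Proposition 1.** Under (5) and (6), every $F$ satisfies
$$
\|\mathcal LF\|_2^2\ge\sum_eT_e+\sum_e\sum_{e'\ne e}T_{ee'}, \tag{11}
$$
$$
T_e\ge(1-e^{-\sigma^2/2})\,U_e. \tag{12}
$$
If (7) also holds, then
$$
\|\mathcal L_eF\|_2^2\le T_e+(e^{s^2}-1)\,U_e. \tag{13}
$$

**Proof.** Group the moves according to the vertex they raise. By (9), $\mathcal LF=\sum_vq_v\Psi_v$, where the edge $(u,v)$ contributes $J_j/w_j$ to $\Psi_u$ and $-J_{j-1}/w_j$ to $\Psi_v$.

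For $v\ne v'$ we have $A(\mathbf x)q_vq_{v'}=A(\mathbf x+\mathbf 1_v+\mathbf 1_{v'})$. On the diagonal, (6) gives $A(\mathbf x)q_v^2\ge A(\mathbf x+2\mathbf 1_v)$. The diagonal coefficients multiply squares, so
$$
\|\mathcal LF\|_2^2\ge\sum_{\mathbf y}W(\mathbf y)\sum_{v,v'}A(\mathbf x+\mathbf 1_v+\mathbf 1_{v'})\Psi_v\Psi_{v'}. \tag{14}
$$
Expand the right side over ordered pairs of moves from $\mathbf y$.

Two moves on distinct edges $e,e'$ span a unit square of configurations, and each square occurs once for each of its corners. By (8), all four corners carry the same weight, namely the weight in (10). Denote the values of $F$ on the square by $F_{00},F_{10},F_{01},F_{11}$. The four products of increments add up to
$$
\sum_{i,k\in\{0,1\}}(F_{1-i,k}-F_{ik})(F_{i,1-k}-F_{ik})=(F_{11}-F_{10}-F_{01}+F_{00})^2.
$$
These pairs therefore contribute $T_{ee'}$.

For two moves on the same edge, (8) gives $A(\mathbf x^j+2\mathbf 1_u)=N_{j+1}$ and $A(\mathbf x^j+2\mathbf 1_v)=N_{j-1}$. These pairs contribute
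$$
{\sum}'W'\sum_j\frac{N_{j+1}J_j^2-2N_jJ_jJ_{j-1}+N_{j-1}J_{j-1}^2}{w_j}=T_e. \tag{15}
$$
This proves (11).

At every interior point $j$ of $\Lambda_e$, (5) implies
$$
\frac{2|J_jJ_{j-1}|}{w_j}\le e^{-\sigma^2/2}\Big(\frac{J_{j-1}^2}{w_{j-1}}+\frac{J_j^2}{w_{j+1}}\Big).
$$
Multiplying by $W'N_j$ and summing gives (12).

Finally, square (9). By (7),
$$
A(\mathbf x^j)q_u^2\le e^{s^2}N_{j+1},\qquad A(\mathbf x^j)q_v^2\le e^{s^2}N_{j-1},
$$
while $A(\mathbf x^j)q_uq_v=N_j$. Comparison with (15) gives (13). ∎

### B. The Universal Convergence Rate

**Proposition 2.** If (5)–(7) hold, then on every graph
$$
\gamma\ge\gamma_*(\sigma,s),\qquad\text{and hence}\qquad r_{\rm d}\le\Big(1-\frac{\gamma_*(\sigma,s)}m\Big)^m.
$$
In particular, this holds for the dual Villain model for all $\sigma,s>0$.

**Proof.** Suppose first that all $\Lambda_e$ are finite. By (12) and (13),
$$
\|\mathcal L_eF\|_2^2\le\Big(1+\frac{e^{s^2}-1}{1-e^{-\sigma^2/2}}\Big)T_e=\frac{T_e}{\gamma_*}.
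$$
Summing over $e$ and using (11), we obtain
$$
\sum_e\|\mathcal L_eF\|_2^2\le\gamma_*^{-1}\|\mathcal LF\|_2^2. \tag{16}
$$

Let $f$ have mean zero. By irreducibility, $f=\mathcal LF$ for some $F$. The generator $\mathcal L_e$ is reversible and changes only $y_e$, so $P_e\mathcal L_eF=0$. The Cauchy–Schwarz inequality and (16) give
$$
\|f\|_2^2=\sum_e\langle f-P_ef,\mathcal L_eF\rangle\le\mathcal D(f)^{1/2}\,\gamma_*^{-1/2}\,\|f\|_2,
$$
which is the claim.

In general, condition $g$ on finite boxes $\Omega_k$ that increase to its support. This preserves (5)–(7). A conditional variance is a minimum of mean squared deviations, so the form $\mathcal D_k$ of the conditioned model satisfies $g(\Omega_k)\mathcal D_k(f)\le\mathcal D(f)$. For $f\in L^2(g)$, the conditioned variances tend to $\operatorname{Var}(f)$. Let $k\to\infty$. ∎

We next show that (1) is sharp in two limits.

**Proposition 3.** Consider the dual Villain model on a fixed graph with a cycle.

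(a) With parameters $(\tau\sigma,\tau s)$, both $\gamma$ and $\gamma_*$ tend to $\sigma^2/(\sigma^2+2s^2)$ as $\tau\to0$.

(b) For fixed $\sigma$, both $\gamma$ and $\gamma_*$ are $\Theta(e^{-s^2})$ as $s\to\infty$.

**Proof.** The statements about $\gamma_*$ follow from (1), so only upper bounds on $\gamma$ are needed. Let $\mathbf c\in\{0,\pm1\}^{\mathcal E}$ be the unit circulation on a cycle of length $\ell$, and put $f=\mathbf c^\intercal\mathbf y$.

Condition on the class of $\mathbf y$ modulo $\mathbb Z\mathbf c$. Since $\mathbf B\mathbf c=\mathbf 0$, the function $f$ is then a constant plus $\ell$ times a discrete Gaussian variable of precision $\ell\sigma^2$. Given the other coordinates, each $y_e$ is a discrete Gaussian variable of precision $\sigma^2+2s^2$.

By Poisson summation, a discrete Gaussian variable of precision $t\to0$ has variance $(1+o(1))/t$, uniformly in its center. In case (a) we therefore have
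$$
\operatorname{Var}(f)\ge\frac{(1+o(1))\,\ell}{\tau^2\sigma^2},\qquad \mathcal D(f)=\frac{(1+o(1))\,\ell}{\tau^2(\sigma^2+2s^2)}.
$$

In case (b), the same conditioning bounds $\operatorname{Var}(f)$ below independently of $s$. For $e=(u,v)$, the difference $y_e-x_u$ does not depend on $y_e$. Hence $\mathcal D(f)\le\ell\max_u\mathbb E[x_u^2]$. Every nonzero divergence satisfies $\mathbf x^\intercal\mathbf x\ge2$, and $Z\ge1$. It follows that $\mathbb E[x_u^2]\le e^{-s^2}\sum_{\mathbf y}W(\mathbf y)x_u^2=O(e^{-s^2})$. ∎

The limit in (a) is the Gaussian gap of [1].

### C. The Mixing Time

A gap alone gives a burn-in bound of order $m$ sweeps. To do better, we use the terms $T_{ee'}$ that were discarded above. They are exactly the Dirichlet forms of models with one edge fewer.

Suppose that each $\Lambda_e$ has at most $L+1$ points, and that
$$
\rho^{-1}\le a_v(j+1)/a_v(j)\le\rho\qquad\text{for all }v,j. \tag{17}
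$$
Define
$$
\kappa=\frac{1-e^{-\sigma^2/2}}\rho,\qquad b=\rho^{-2L}\min_{e}\min_{j\in\Lambda_e}\frac{w_e(j)}{\sum_iw_e(i)},\qquad \Gamma=\frac{81m^3\rho^3}{b^2\kappa}.
$$

**Proposition 4.** Under (5), (6), and (17), the dual Gibbs sampler started from any state is within $\varepsilon$ of $g$ in total variation after
$$
O\Big(\frac{\rho^2}{1-e^{-\sigma^2/2}}\Big[\log(2m)\log\Gamma+\log\frac1\varepsilon\Big]\Big)
$$
sweeps. The implied constant is absolute.

**Proof.** Let $\mathcal C$ be the family of models obtained from the given one by deleting edges and translating the arguments of vertex factors. Every member satisfies the hypotheses. Its single-edge conditional probabilities are at least $b$, so each of its configurations has probability at least $b^m$.

*Step 1: Comparison.* By (8) and (17),
$$
\rho^{-1}H(g_j,g_{j+1})\le c_j\le\rho\,H(g_j,g_{j+1}). \tag{18}
$$
Moreover,
$$
H(g_j,g_{j+1})(f_{j+1}-f_j)^2=\min_t\big[g_j(f_j-t)^2+g_{j+1}(f_{j+1}-t)^2\big].
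$$
Taking $t=P_ef$ and summing gives
$$
\mathcal Q(f)\le2\rho\,\mathcal D(f). \tag{19}
$$

*Step 2: Derived models.* Fix a member of $\mathcal C$ with at least one edge. For $\alpha=(e,j)$ with $j,j+1\in\Lambda_e$, put $C_\alpha=\sum'c_j$. The function $g_\alpha=c_j/C_\alpha$ is a distribution on the other coordinates, and it belongs to $\mathcal C$. Denote its norms and auxiliary form by $\|\cdot\|_{1,\alpha}$, $\|\cdot\|_{2,\alpha}$, and $\mathcal Q_\alpha$.

With $F_\alpha=F_{j+1}-F_j$, the definitions give
$$
\mathcal Q(F)=\sum_\alpha C_\alpha\|F_\alpha\|_{2,\alpha}^2,\qquad \sum_e\sum_{e'\ne e}T_{ee'}=\sum_\alpha C_\alpha\mathcal Q_\alpha(F_\alpha).
$$
Both $N_j$ and $N_{j+1}$ are at least $A(\mathbf x^j+\mathbf 1_u)/\rho$, and $1/w_j+1/w_{j+1}=1/\omega_j$. Therefore $\sum_eU_e\ge\mathcal Q(F)/\rho$, and Proposition 1 yields
$$
\|\mathcal LF\|_2^2\ge\kappa\,\mathcal Q(F)+\sum_\alpha C_\alpha\mathcal Q_\alpha(F_\alpha). \tag{20}
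$$
In particular, $-\mathcal L$ has spectral gap at least $\kappa$.

By (18), each jump rate is at most $\rho$, and $C_\alpha\ge b/(2\rho)$. Thus $\sum_\alpha C_\alpha\|F_\alpha\|_{1,\alpha}\le2m\rho\|F\|_1$, and
$$
\sum_\alpha C_\alpha\|F_\alpha\|_{1,\alpha}^2\le\frac{8m^2\rho^3}b\,\|F\|_1^2. \tag{21}
$$

*Step 3: An inverse square root.* Given $f$, put $\bar f=f-\mathbb Ef$ and
$$
F=(-\mathcal L)^{-1/2}\bar f=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{t\mathcal L}\bar f\,dt.
$$
Then $\|\mathcal LF\|_2^2=\mathcal Q(f)$ and $\mathcal Q(F)=\operatorname{Var}(f)$.

The semigroup contracts $L^1$, and $\|\bar f\|_2\le b^{-m/2}\|\bar f\|_1$. With $t_0=m\log(1/b)/(2\kappa)$, it follows that
$$
\|e^{t\mathcal L}\bar f\|_1\le2\min\{1,e^{-\kappa(t-t_0)}\}\,\|f\|_1.
$$
Since $b\le1/2$, integration gives
$$
\|F\|_1^2\le\frac4\pi\Big(2\sqrt{t_0}+\sqrt{\pi/\kappa}\Big)^2\|f\|_1^2\le\frac{10m}{b\kappa}\,\|f\|_1^2. \tag{22}
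$$

*Step 4: Induction.* We claim that, for every integer $i\ge0$, every member of $\mathcal C$, and every $f$,
$$
i\kappa\|f\|_2^2\le\mathcal Q(f)+i\kappa\,\Gamma^i\|f\|_1^2. \tag{23}
$$
This is immediate for $i=0$ and for models without edges. Assume it for $i$, and apply it to each $F_\alpha$ in (20), with $F$ as in Step 3. By (21) and (22),
$$
\mathcal Q(f)\ge(i+1)\kappa\operatorname{Var}(f)-i\kappa\,\Gamma^i(\Gamma-1)\|f\|_1^2.
$$
Since $\operatorname{Var}(f)\ge\|f\|_2^2-\|f\|_1^2$, the claim follows for $i+1$.

*Step 5: Mixing.* Let $f_t$ be the density of the Gibbs sampler with respect to $g$ after $t$ updates, and put $z_t=\|f_t\|_2^2$. Then $\|f_t\|_1=1$ and $z_0\le b^{-m}\le\Gamma^m$. Since $P^2\preceq P$,
$$
z_{t+1}\le z_t-\mathcal D(f_t)/m.
$$
While $z_t\ge2\Gamma^i$, (19) and (23) give $\mathcal D(f_t)\ge i\kappa z_t/(4\rho)$. The passage from $2\Gamma^{i+1}$ to $2\Gamma^i$ therefore takes at most $1+4\rho m\log\Gamma/(i\kappa)$ updates. Summing over $1\le i<m$, we reach $z_t\le2\Gamma$ within
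$$
m+4\rho m\kappa^{-1}(1+\log m)\log\Gamma
$$
updates.

By (19) and the gap of $-\mathcal L$, each further update multiplies $z_t-1$ by at most $1-\kappa/(2\rho m)$. The total variation distance is at most $\frac12\sqrt{z_t-1}$, which completes the proof. ∎

## V. Computational Complexity

The factors in Examples 1 and 2 have infinite support and do not satisfy (17). We therefore modify their tails before running the sampler. Positivity of the primal factors controls the resulting error.

**Proposition 5.** Let $0<\varepsilon<1/2$ and $0<h\le1\le K$. On every graph, the following distributions can be sampled within total variation distance $\varepsilon$ in the stated expected time.

(a) The XY model (2) with $0\le\beta_e\le K$ and $h\le h_v\le K$, in time
$$
\frac m{h^2}\Big(K+\log\frac m{h\varepsilon}\Big)^{O(1)}.
$$

(b) The zero-field XY model with $0\le\beta_e\le K$, in time $mn^2\big(K+\log(m/\varepsilon)\big)^{O(1)}$.

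(c) The dual Villain model, in time $m\exp\big(O_{\sigma,s}(\sqrt{\log(m/\varepsilon)})\big)$.

The exponents in (a) and (b) are absolute constants.

**Proof.** Put $\delta=\varepsilon/(10m)$, and note that $n\le2m$. For an integer $M\ge1$, let $\hat w_e$ be the restriction of $w_e$ to $[-M,M]$. Let $\hat a_v$ agree with $a_v$ on $[-M,M]$ and continue geometrically on both sides with ratio $a_v(M)/a_v(M-1)$. Then $\hat a_v$ is log-concave, $\hat a_v\ge a_v$, and (17) holds with $\rho=\max_va_v(M-1)/a_v(M)$.

Choose $M$ so that, for all $e$ and $v$,
$$
\sum_j|\hat w_e(j)-w_e(j)|\le\delta\min\psi_e,\qquad \sum_j|\hat a_v(j)-a_v(j)|\le\delta\min\phi_v. \tag{24}
$$
Each primal factor then changes pointwise by a ratio in $[1-\delta,1+\delta]$. Let $Z'$ and $\hat Z$ be the total masses of $\hat WA$ and $\hat W\hat A$. Their primal integrals show that
$$
Z'\ge(1-\delta)^mZ,\qquad \hat Z\le(1+\delta)^nZ'.
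$$
The weight $\hat WA$ lies below both $WA$ and $\hat W\hat A$. Hence the modified dual distribution is within
$$
(1-Z'/Z)+(1-Z'/\hat Z)\le(m+n)\delta\le3m\delta
$$
of $g$. We run its Gibbs sampler to accuracy $\varepsilon/2$. Storing $\mathbf x$, as in [1], makes each update cost $O(M)$.

For (c), the Gaussian tails give (24) with $M=O_{\sigma,s}(\sqrt{\log(1/\delta)})$. Then $\rho\le e^{s^2M}$ and $\log(1/b)=O_{\sigma,s}(M^2)$. Proposition 4 gives the claim.

For (a), first raise every coupling smaller than $\delta$ to $\delta$. This changes (2) by at most $2m\delta$ in total variation. Appendix A shows that (24) holds for some $M=O(K+\log(1/\delta))$, and that the modified model satisfies (5) with
$$
1-e^{-\sigma^2/2}\ge\frac2{9M^2},\qquad \rho\le\frac{3M}h,\qquad \log\frac1b=O\Big(M\log\frac M{h\delta}\Big). \tag{25}
$$
Proposition 4 gives a dual sample in the stated time. Appendix B describes a Markov kernel that maps $g$ exactly to $p$. On flows bounded by $M$, it takes expected time $O(mM)$. Applying it does not increase the total variation error, so the total error is at most $5m\delta+\varepsilon/2=\varepsilon$.

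For (b), apply (a) with $h_v=1/n$, and accept the output with probability $\exp(-1-n^{-1}\sum_v\cos\theta_v)$. This removes the field. The acceptance probability lies in $[e^{-2},1]$, so the time and the error increase only by constant factors. ∎

For the Villain model, primal statistics follow from (4). Completing the square gives
$$
\mathbb E_g\Big[\frac{A(\mathbf x+\mathbf c)^2}{A(\mathbf x)^2}\Big]=e^{s^2\mathbf c^\intercal\mathbf c}\,\mathbb E_p\big[e^{2\mathrm i\mathbf c^\intercal\boldsymbol\theta}\big]\le e^{s^2\mathbf c^\intercal\mathbf c}.
$$
The estimators of magnetizations and two-point correlations thus have variance at most $e^{2s^2}$ on every graph.

## VI. The Ising Model

For the Ising ferromagnet with couplings $\beta_e>0$ and fields $h_v>0$, the dual variable is $\mathbf y\in\{0,1\}^{\mathcal E}$, and $\mathbf x=\mathbf B\mathbf y\bmod2$. The dual distribution is
$$
g(\mathbf y)\propto\prod_e(\tanh\beta_e)^{y_e}\prod_v(\tanh h_v)^{x_v}. \tag{26}
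$$

This is the subgraphs world of Jerrum and Sinclair [13], whose bound on the relaxation time is quadratic in $m$. Optimal mixing is known for bounded degrees [14], and a different algorithm gives near-linear sampling for all degrees [15]. Parity factors violate (6), so we use a separate argument. It conditions two copies on their sum, a device related to the path encoding in [13].

**Proposition 6.** Let $\eta=\min_v\tanh h_v$. For every graph and all couplings, the Gibbs sampler for (26) satisfies
$$
\gamma\ge\frac{\eta^4}{1+\eta^4}.
$$

**Proof.** For $S\subseteq\mathcal E$, put $\chi_S=\prod_{e\in S}(-1)^{y_e}$. Let $\partial v$ be the set of edges at $v$. First consider, on an arbitrary graph, a distribution proportional to
$$
\exp\Big(\sum_vk_v\chi_{\partial v}\Big),\qquad |k_v|\le\log(1/\eta). \tag{27}
$$
If $e\notin S$, then $P_e\chi_S=\chi_S$. If $e=(u,v)\in S$, then
$$
P_e\chi_S=\lambda_+\chi_{S\triangle\partial u}+\lambda_-\chi_{S\triangle\partial v},\qquad \lambda_\pm=\tfrac12\big[\tanh(k_u+k_v)\pm\tanh(k_u-k_v)\big].
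$$
Here $|\lambda_+|+|\lambda_-|=\tanh(|k_u|+|k_v|)\le1-\gamma_0$, where $\gamma_0=2\eta^4/(1+\eta^4)$. On functions modulo constants, $P$ therefore contracts the $\ell_1$ norm of the Fourier coefficients by a factor $1-\gamma_0/m$. This bounds all its nontrivial eigenvalues, so (27) has gap at least $\gamma_0$.

Now draw $\mathbf Y,\mathbf Y'$ independently from (26), and condition on their integer sum. Only the edges on which they disagree remain free. The products of the edge factors are constant. The product of the two factors at $v$ is either constant or equal to $(\tanh h_v)^{2x_v}$. The free coordinates thus have a distribution of the form (27).

By symmetry, $f(\mathbf Y)-f(\mathbf Y')$ has conditional mean zero. Write $\mathbf y^e$ for $\mathbf y$ with $e$ flipped, and put $\Delta_e(\mathbf y)=f(\mathbf y^e)-f(\mathbf y)$. Applying the conditional gap and averaging gives
$$
2\gamma_0\operatorname{Var}(f)\le\sum_e\sum_{\substack{\mathbf y:\,y_e=0\\ \mathbf y':\,y'_e=1}}H\big(g(\mathbf y)g(\mathbf y'),\,g(\mathbf y^e)g(\mathbf y'^e)\big)\big(\Delta_e(\mathbf y)-\Delta_e(\mathbf y')\big)^2.
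$$
Bound the square by $2\Delta_e(\mathbf y)^2+2\Delta_e(\mathbf y')^2$. The substitution $(\mathbf y,\mathbf y')\mapsto(\mathbf y'^e,\mathbf y^e)$ shows that the two resulting sums are equal.

The function $H$ is increasing, concave, and homogeneous of degree one. Its sum over $\mathbf y'$ is therefore at most $H(g(\mathbf y),g(\mathbf y^e))$. Hence
$$
2\gamma_0\operatorname{Var}(f)\le4\sum_e\sum_{\mathbf y:\,y_e=0}H\big(g(\mathbf y),g(\mathbf y^e)\big)\Delta_e(\mathbf y)^2=4\mathcal D(f).
$$
This gives $\gamma\ge\gamma_0/2$. ∎

## VII. Future Work

The following questions remain open.

- Proposition 5 modifies the tails of the factors. Does the unmodified dual Villain sampler mix in polylogarithmically many sweeps from the zero flow? Does the unmodified dual XY sampler have a graph-independent gap?
- In [1], the algebraic connectivity accelerates the convergence of vertex statistics. We have not proved an analogue for integer flows. The nonnegative terms discarded in (14) are a natural place to look for one.
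- Proposition 3 shows that the full dual chain slows down as the field vanishes. Near-linear sampling in zero field at all temperatures may therefore require other moves.

## VIII. Conclusion

The graph-independent convergence of the dual Gibbs sampler does not require Gaussian factors. For integer flows it follows from log-concavity of the dual factors, even when the primal model is not log-concave. The resulting bound recovers the Gaussian rate exactly in the continuum limit. The same identity controls the mixing time and gives near-linear sampling of the XY ferromagnet in a field on arbitrary graphs.

## Appendix A: Bounds on the Bessel Coefficients

Fix $0<t\le K$. The sequence $e^{-t}I_j(t)$ is the distribution of the difference of two independent Poisson variables of mean $t/2$. It is therefore even, log-concave, and nonincreasing in $|j|$.

Put $R_j=I_j(t)/I_{j-1}(t)$. The Bessel recurrence reads $1/R_j=2j/t+R_{j+1}$, and it gives
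$$
\frac t{2j+t}\le R_j\le\frac t{2j},\qquad j\ge1. \tag{28}
$$
Thus $I_j(t)\le e^K2^{K-j}$ for $j\ge K$. If $M\ge K$, the geometric continuation obeys the same bound. Every primal factor is at least $e^{-K}$, so (24) holds for some $M=O(K+\log(1/\delta))$ with $M\ge K$.

The lower bound in (28) gives $\rho\le3M/h$. Since $\beta_e\ge\delta$, it also gives
$$
\frac{\hat w_e(j)}{\sum_i\hat w_e(i)}\ge\frac1{2M+1}\Big(\frac\delta{3M}\Big)^M,\qquad |j|\le M.
$$
This proves the bound on $b$ in (25).

It remains to verify (5). Put $d_j=1/R_{j+1}-1/R_j\ge0$. The recurrence gives $d_j=2/t-R_{j+1}R_{j+2}d_{j+1}$. In particular $d_{j+1}\le2/t$, and so
$$
d_j\ge\frac2t(1-R_{j+1}R_{j+2})=\frac{4(j+1)R_{j+1}}{t^2}.
$$
For $0\le j<M$, it follows from (28) that
$$
1-\frac{I_{j-1}I_{j+1}}{I_j^2}=R_{j+1}d_j\ge\frac{4(j+1)}{(2j+2+t)^2}\ge\frac4{9M^2}.
$$
Negative $j$ follow by symmetry. Hence $\hat w_e$ satisfies (5) with $e^{-\sigma^2}=1-4/(9M^2)$, which completes (25).

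## Appendix B: Recovering XY Spins from a Dual Sample

A recovery map in zero field is given in [4]. We give a construction in a field, based on the loop representation of spin systems [16].

We use the following theorem of Lupu and Werner [17]. Let $\lambda_e\ge0$ be Ising couplings on a finite graph. Draw nonnegative integers $(k_e)$ with weight $\prod_e\lambda_e^{k_e}/k_e!$, subject to an even total at every vertex. Open each edge with $k_e>0$, and open each other edge independently with probability $1-e^{-\lambda_e}$. The result has the random-cluster distribution of the Ising model. Independent uniform signs on its clusters therefore give an Ising sample.

Add a vertex $o$. Join it to each $v\in\mathcal V$ by an edge with coupling $h_v$, carrying flow $x_v$ into $v$. Below, $\beta_e$ denotes the couplings of this enlarged graph. Starting from $\mathbf y\sim g$, perform the following steps.

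1. On an edge with flow $j$, draw $k^+,k^-\ge0$ with $k^+-k^-=j$ and probability
$$
\frac{(\beta_e/2)^{k^++k^-}}{k^+!\,k^-!\,I_j(\beta_e)}.
$$
Create $k^+$ forward and $k^-$ backward links, and label these $k_e=k^++k^-$ links in a uniformly random order. Each $v\in\mathcal V$ now has equally many incoming and outgoing links, say $d_v$ of each. Every such labeled configuration has weight $\prod_e(\beta_e/2)^{k_e}/k_e!$.

2. At each $v\in\mathcal V$, pair the incoming with the outgoing links uniformly at random, and then forget the orientations. This produces closed trails and open trails, the latter with both ends at $o$. Each trail has two orientations, and the number of links is $\sum_vd_v$ plus the number of open trails. The unoriented configuration therefore has weight
$$
2^{\#\text{closed trails}}\prod_e\frac{\beta_e^{k_e}}{k_e!}\prod_{v\in\mathcal V}\frac1{2^{d_v}d_v!}.
$$

3. Give each closed trail an independent uniform color in $\{1,2\}$, and give each open trail color 1. Forget the pairings and labels. Let $k_{e,i}$ be the number of links of color $i$ on $e$, and let $2d_{v,i}$ be the number at $v$. The weight becomes
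$$
\prod_e\frac{\beta_e^{k_e}}{k_{e,1}!\,k_{e,2}!}\prod_{v\in\mathcal V}\frac{(2d_{v,1}-1)!!\,(2d_{v,2}-1)!!}{2^{d_v}d_v!}.
$$
The factor at $v$ equals $\frac2\pi\int_0^{\pi/2}\cos^{2d_{v,1}}\xi\,\sin^{2d_{v,2}}\xi\,d\xi$.

4. Draw $\xi_v\in[0,\pi/2]$ with density proportional to this integrand. Equivalently, $\cos^2\xi_v$ has the beta distribution with parameters $d_{v,1}+\frac12$ and $d_{v,2}+\frac12$. Put $\xi_o=0$ and
$$
\lambda_{e,1}=\beta_e\cos\xi_u\cos\xi_v,\qquad \lambda_{e,2}=\beta_e\sin\xi_u\sin\xi_v.
$$
The joint density is now proportional to $\prod_{i,e}\lambda_{e,i}^{k_{e,i}}/k_{e,i}!$, subject to even totals in each color.

5. For each color $i$, apply the theorem of [17] to obtain signs $\tau_{v,i}$, giving the cluster of $o$ the sign $+1$. Output
$$
(\cos\theta_v,\sin\theta_v)=(\tau_{v,1}\cos\xi_v,\ \tau_{v,2}\sin\xi_v).
$$

In these coordinates, the XY density is proportional to $\exp\big(\sum_{i,e}\lambda_{e,i}\tau_{u,i}\tau_{v,i}\big)$. Expanding the exponential and summing over the signs gives the same marginal of $\boldsymbol\xi$ as Step 4. Step 5 then draws the two independent Ising sign vectors from their conditional distribution. The output therefore has density $p$.

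The work is linear in $m$ and the number of links. In Step 1, the mean of $\min(k^+,k^-)$ is $\frac12\beta_eI_{|j|+1}(\beta_e)/I_{|j|}(\beta_e)\le K/2$, and this variable can be drawn by inversion. If all $|y_e|\le M$, then $\sum_v|x_v|\le2mM$. Since $M\ge K$, the expected work is $O(mM)$.
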